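# A short validity proof for the disjoint paths inequalities of the capacitated arc routing problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Belenguer and Benavent introduced three classes of disjoint paths inequalities for the Capacitated Arc Routing Problem (CARP). Their most general theorem states that an inequality of the third class is valid whenever an auxiliary minimum cost flow is expensive enough.

We give a shorter, self-contained proof of this theorem. As in the original, a violating solution is turned into a cheap flow, but here the flow is written down directly by two independent rules. The first class is a special case of the same proof, and the second is a corollary. We keep the original assumptions on the initial node set and on the flow cost. The other node sets need not be nested, and their cuts may overlap, provided that these cuts and the additional edge set have no endpoint in the initial set.

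**Scope and Purpose**

Lower bounds for the CARP can be computed from linear inequalities on the number of times each street is travelled without being serviced. The disjoint paths inequalities account for the load that vehicles collect on their way to and from a group of streets. The purpose of this note is to make their validity easy to check. It contains no new algorithm or computational result.

*Keywords:* Arc routing; Valid inequalities; Minimum cost flow

## 1. Introduction

In the Capacitated Arc Routing Problem (CARP), due to Golden and Wong [1], vehicles of equal capacity leave a depot, service the edges of an undirected graph that have positive demand, and return. The total cost of their routes is to be minimized.

The Capacity and Odd Edge Cutset constraints of Belenguer and Benavent [2] can be written with one variable per edge. In [3], the same authors added three classes of disjoint paths inequalities, called DP1, DP2 and DP3, and used them in a cutting plane algorithm. Later work on lower bounds and exact methods includes Ahr [4] and Bode and Irnich [5]. Formulations are compared by Pecin and Uchoa [6]. The only validity proof for DP3 that we know of is that of [3, Theorem 3.3].

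That proof builds on the one for DP1 [3, Theorem 3.1]. A violating solution is represented by a multigraph, edge disjoint paths are identified in it, and their endpoints are counted to obtain a flow. For DP3, this flow is redistributed over artificial edges. The residual capacities that it leaves are then estimated in order to complete it at the artificial sources and sinks.

The purpose of this paper is to simplify that argument. We keep its plan, and the parity observation and the idea of following a route from both of its ends are also taken from [3]. The new point is that the flow between the artificial sources and sinks has a closed form that depends only on the edge variables. It leaves room for all the routes at once, so there is no partial flow to complete. Each remaining unit of flow corresponds to one crossing of a cut. The proof needs no auxiliary multigraph, no case distinction in the network and no previous treatment of DP1.

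Section 2 fixes the notation and proves the one preliminary fact that we use. Section 3 proves the theorem and derives the three classes from it. Section 4 contains some final remarks.

## 2. Aggregated variables and cut constraints

Let $G=(V,E)$ be a connected undirected graph with depot $1$ and edge demands $d_e\ge 0$, and let $C>0$ be the vehicle capacity. The edges of $R=\{e\in E: d_e>0\}$ are called *required*. A *route* is a closed walk that starts at the depot. In a feasible solution, exactly one traversal of each required edge is its *service*, and each route services a total demand of at most $C$. Every other traversal is a *deadheading*.

The *aggregated variable* $z_e$ counts the deadheadings of $e$ over all routes, and $z(F)=\sum_{e\in F}z_e$ for $F\subseteq E$. An inequality is *valid* if every feasible solution satisfies it.

For $S\subseteq V\setminus\{1\}$, let $\delta(S)$ be the set of edges with exactly one endpoint in $S$, and let $\delta_R(S)=\delta(S)\cap R$. A *crossing* of $\delta(S)$ is a traversal of one of its edges. Let $D(S)$ be the total demand of the edges with at least one endpoint in $S$, and put $k(S)=\lceil D(S)/C\rceil$ and

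$$
\alpha(S)=\begin{cases}\max\{2k(S)-|\delta_R(S)|,\,1\}&\text{if }|\delta_R(S)|\text{ is odd},\\ \max\{2k(S)-|\delta_R(S)|,\,0\}&\text{if }|\delta_R(S)|\text{ is even}.\end{cases}
$$

Thus $\alpha(S)+|\delta_R(S)|$ is the least even integer that is at least $2k(S)$ and at least $|\delta_R(S)|$.

A feasible solution crosses $\delta(S)$ exactly $z(\delta(S))+|\delta_R(S)|$ times. This number is even because the routes are closed. It is at least $2k(S)$ because at least $k(S)$ routes must visit $S$. Hence, as in [2,3],

$$
z(\delta(S))-\alpha(S)\in\{0,2,4,\dots\}. \tag{1}
$$

## 3. Validity of the disjoint paths inequalities

### 3.1. The general inequality

Let $S_0,\dots,S_t\subseteq V\setminus\{1\}$, with $t\ge 0$, and let $E'\subseteq E$. Write $k=k(S_0)$, $\alpha_i=\alpha(S_i)$ and $B=E'\cup\delta(S_1)\cup\dots\cup\delta(S_t)$. We assume that

$$
2k\ge|\delta_R(S_0)|\quad\text{and}\quad\text{no edge of }B\text{ has an endpoint in }S_0. \tag{2}
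$$

Let $T_i$ and $U_i$ be the sets of endpoints of edges of $\delta(S_i)$ that lie outside and inside $S_i$, respectively. The Minimum Cost Flow Problem (MCFP) of [3] is defined on the graph induced by $V\setminus S_0$, as follows.

- An edge $e\in B$ has cost $d_e$. Its capacity is $1$ if it is required and $0$ otherwise. The other edges have cost $0$ and infinite capacity.
- The depot supplies $2k$ units. Each node of $T_0$ demands one unit for each edge of $\delta_R(S_0)$ incident with it. A new node $s$ demands $\alpha_0$ units and receives an arc from each node of $T_0$.
- For each $i\ge1$, every edge of $\delta(S_i)$ is given a parallel *copy* of capacity $\alpha_i$. A new node $w_i$ supplies $(|\delta(S_i)|-1)\alpha_i$ units and has an arc to each node of $T_i$. A new node $q_i$ demands the same amount and receives an arc from each node of $U_i$.

Copies and arcs have cost $0$, and arcs have infinite capacity. Edges and copies can be used in both directions, and their total flow counts against their capacity. In [3], new nodes with zero supply or demand and copies with zero capacity are omitted. They carry no flow, so this makes no difference. Let $d(\mathrm{MCFP})$ be the optimal cost, taken to be $+\infty$ if there is no feasible flow.

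**Theorem 3.1.** *Suppose that (2) holds and that $d(\mathrm{MCFP})+D(S_0)>kC$. Then the following inequality is valid for the CARP:*

$$
\sum_{i=0}^t z(\delta(S_i))+2z(E')\ \ge\ \sum_{i=0}^t\alpha_i+2. \tag{3}
$$

**Proof.** Suppose that a feasible solution violates (3). By (1), it satisfies

$$
z(E')=0\quad\text{and}\quad z(\delta(S_i))=\alpha_i\quad\text{for }i=0,\dots,t. \tag{4}
$$

By (2), it then crosses $\delta(S_0)$ exactly $\alpha_0+|\delta_R(S_0)|=2k$ times. At least $k$ routes visit $S_0$, so exactly $k$ do, each entering once and leaving once. Define a flow by two rules.

(a) For each $i\ge1$ and each $e=(u,v)\in\delta(S_i)$, with $u\in T_i$, send $\alpha_i-z_e\ge0$ units along $w_i,u,v,q_i$, through the copy of $e$ made for $S_i$.

(b) For each crossing of $\delta(S_0)$, send one unit from the depot to its endpoint in $T_0$. The unit follows the route forwards if the crossing is an entry, and backwards if it is an exit. Where the route deadheads an edge of $B$, the unit takes a copy of that edge, which exists because $z(E')=0$. If the crossing itself is a deadheading, the unit continues to $s$.

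The units in (b) stay outside $S_0$, and no traversal is followed twice.

*Supplies and demands.* By (4), rule (a) moves $\sum_{e\in\delta(S_i)}(\alpha_i-z_e)=(|\delta(S_i)|-1)\alpha_i$ units from $w_i$ to $q_i$. Rule (b) takes $2k$ units from the depot. It delivers one to the outer endpoint of each edge of $\delta_R(S_0)$, and $z(\delta(S_0))=\alpha_0$ to $s$.

*Capacities.* The copy of $e$ made for $S_i$ carries at most $(\alpha_i-z_e)+z_e=\alpha_i$ units. An edge of $B$ is itself used at most once, and only if one of the $k$ routes services it.

*Cost.* The flow therefore costs at most the demand that the $k$ routes service in $B$. These routes also service all of $D(S_0)$, and by (2) none of that demand lies in $B$. Hence $d(\mathrm{MCFP})+D(S_0)\le kC$, a contradiction. □

**Example 1:** Let the edges $(1,2),(1,3),(1,4),(3,4)$ have demand $2$, and let the edges $(2,5),(3,5)$ have demand $4$. Take $S_0=\{5\}$, $S_1=\{2,3,4,5\}$ and $E'=\emptyset$. For both $C=9$ and $C=10$ we have $D(S_0)=8$, $k=1$, $\alpha_0=0$ and $\alpha_1=1$, so the MCFP is the same.

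For $C=10$, consider the route $1,2,5,3,1$, which deadheads only its last edge, and the route $1,3,4,1$. They form a feasible solution satisfying (4). Rule (a) fills the copies of $(1,2)$ and $(1,4)$. Rule (b) uses the edge $(1,2)$ and the copy of $(1,3)$.

This flow costs $2$. It is optimal, since four units must leave node $1$ and the copies hold only three. So for $C=9$ the theorem gives the valid inequality $z(\delta(S_0))+z(\delta(S_1))\ge3$. For $C=10$ this inequality fails, which shows that the condition on the flow cost must be strict. □

### 3.2. Inequalities DP1, DP2 and DP3

The case $t=0$ of Theorem 3.1 is the validity of DP1 [3, Theorem 3.1]. The other two classes assume that $t\ge1$ and

$$
2k\ge|\delta_R(S_0)|,\qquad S_0\subset\dots\subset S_t,\qquad \delta(S_i)\cap\delta(S_{i+1})=\emptyset\quad\text{for }i=0,\dots,t-1. \tag{5}
$$

Under (5), no edge joins $S_i$ to $V\setminus S_j$ for $i<j$, since it would lie in both $\delta(S_i)$ and $\delta(S_{i+1})$. In particular, the cuts are pairwise disjoint, and no edge of $\delta(S_j)$, $j\ge1$, has an endpoint in $S_0$. Thus (2) holds whenever no edge of $E'$ has an endpoint in $S_0$, and we obtain the main theorem of [3].

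**Corollary 3.2** (DP3; [3, Theorem 3.3]). *Suppose that (5) holds, that no edge of $E'$ has an endpoint in $S_0$, and that $d(\mathrm{MCFP})+D(S_0)>kC$. Then (3) is valid for the CARP.*

The further hypothesis of [3], that $E'$ is disjoint from $\delta(S_1),\dots,\delta(S_t)$, is not needed.

It is stated in [3] that DP3 also contains DP2. We verify this for completeness; the results above do not depend on it. For $i\ge1$, let $\beta_i$ be the sum of the $2k-\alpha_i$ smallest demands in $\delta_R(S_i)$, or $0$ if $2k\le\alpha_i$. There are enough such edges because $k\le k(S_i)$.

**Corollary 3.3** (DP2; [3, Theorem 3.2]). *If (5) holds and $D(S_0)+\sum_{i=1}^t\beta_i>kC$, then (3) is valid for the CARP with $E'=\emptyset$.*

**Proof.** Fix $i\ge1$ and let $X=(V\setminus S_i)\cup\{w_i\}\cup\{w_j,q_j: j>i\}$. By the observation following (5), $T_j\cup U_j$ lies inside $S_i$ for $j<i$ and outside $S_i$ for $j>i$. Hence $X$ has net supply $2k+(|\delta(S_i)|-1)\alpha_i$, and it is joined to the rest of the network only by the edges of $\delta(S_i)$ and their copies.

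The copies carry at most $|\delta(S_i)|\alpha_i$ units. So any feasible flow sends at least $2k-\alpha_i$ units through the unit capacity edges of $\delta_R(S_i)$, at a cost of at least $\beta_i$. As the cuts are disjoint, $d(\mathrm{MCFP})\ge\sum_{i=1}^t\beta_i$, and Corollary 3.2 applies. □

## 4. Concluding remarks

The validity of all three classes rests on the parity fact (1) and on one explicit flow. Rule (a) explains the supplies of the artificial sources: they are exactly what is needed to reduce the free capacity of each copy from $\alpha_i$ to $z_e$. Once this is done, the routes fit into the network without further adjustment.

The proof of Theorem 3.1 never compares two of the sets $S_1,\dots,S_t$, which is why they need not be nested or have disjoint cuts. We have not investigated whether this extra freedom improves the lower bounds obtained in practice.
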